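# P-NORTA: Exact Sampling from Upper Polyhedral Tails of NORTA Vectors with Nonnegative Correlations and Strongly Increasing Failure Rates

Claude

*Autonomous unpublished manuscript*

We study exact sampling of an $n$-dimensional NORTA (Gaussian copula) vector $\mathbf X$ conditioned on $k$ linear constraints $C\mathbf X>v$, an event of probability $p$. We assume that the correlations and the entries of $C$ are nonnegative. We also assume that the marginals satisfy a strengthened increasing failure rate (IFR) condition with a parameter $\alpha>1$, which holds for uniform, triangular and normal distributions, and for Weibull distributions with shape above one. We give a rejection procedure, P-NORTA, whose acceptance probability is at least $e^{-ck}$, where $c$ depends only on $\alpha$. Its expected cost is $e^{ck}$ times a polynomial in $n$, $k$ and $\log(1/p)$. The analysis rests on a dimension-free Poincaré inequality and a Prékopa-type theorem for measures that need not be log-concave. For one constraint, a variant has polynomial cost for all IFR marginals. The problem becomes NP-hard if $k$ is unrestricted, if negative correlations are allowed, or if $\alpha<1$ is allowed. Exponential dependence on $k$ is necessary under the randomized gap exponential time hypothesis.

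*Key words:* simulation; random variable generation; Gaussian copula; rare events; Poincaré inequality; computational complexity

## 1. Introduction and Motivation

A NORTA vector is obtained by transforming each coordinate of a correlated normal vector so that it has a prescribed marginal (Cario and Nelson 1997). Ghosh and Pasupathy (2012) asked how to generate such a vector when it must lie in a rare region cut out by linear constraints. Their C-NORTA algorithm is exact and far more efficient than naïve rejection. They ended with two problems: the acceptance probability of C-NORTA still tends to zero as the region becomes rare, and the construction is limited to two dimensions.

Much more is now known when the marginals are normal. Botev (2017) gives an exact sampler under linear restrictions. Polynomial-time approximate samplers exist because the target is log-concave (Applegate and Kannan 1991, Cousins and Vempala 2018). For other marginals, the closest work is by Nagaraj et al. (2016). They build importance sampling estimators around dominating points and prove polynomial efficiency as the rarity grows in a fixed dimension. We know of no published method for general polyhedral tails with nonnormal marginals whose cost is controlled in both dimension and rarity.

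The obstacle is a lack of convexity, which appears already with two uniform marginals. Under positive correlation their joint density is unbounded, and hence not log-concave. In the normal space, the region $\{\Phi(z_1)+\Phi(z_2)>1/2\}$ is not convex. Sampling without convexity is possible when a Poincaré inequality is available (see Vempala and Wibisono 2026), and such inequalities are known for unconditioned Gaussian copula models (Heredia 2026). We need one that survives tilting toward an arbitrarily rare region. We prove such an inequality under assumptions on the signs and the failure rates, and use it to solve both problems under those assumptions.

### 1.1. Notation

Inequalities between vectors or matrices are entrywise, $|\cdot|$ is the Euclidean norm, and $s_+=\max(s,0)$. The vector $\mathbf N$ is standard normal in $\mathbb R^n$. We write $\gamma$ for both its law and its density, and $\gamma_2$ for the density of $\sqrt2\,\mathbf N$. Thus $\gamma(x)=2^{n/2}e^{-|x|^2/4}\gamma_2(x)$.

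Let $\bar\Phi=1-\Phi$ be the standard normal tail, and set
$$\Lambda=-\log\bar\Phi,\qquad H=\Lambda',\qquad r(z)=H(z)-z .$$
Sampford (1953) proved that $0<H'<1$ and $H''>0$. Since $H'=Hr$, the function $r$ is positive and decreasing, and
$$0<\sigma:=-r'=1-zr-r^2\le r^2. \tag{1}$$
Because $r(0)=\sqrt{2/\pi}<1$,
$$\log2+z^2/2\le\Lambda(z)\le\log 2+z+z^2/2,\qquad z\ge0. \tag{2}$$
Hölder's inequality gives, for every Borel set $A$, vector $y$ and $q>1$,
$$\gamma(A+y)\le\gamma(A)^{1-1/q}e^{q|y|^2/2}. \tag{3}$$

A probability measure $\mu$ with a density has *Poincaré constant at most $B$* if $\operatorname{Var}_\mu g\le B\int|\nabla g|^2d\mu$ for all bounded Lipschitz $g$.

Cost is counted in the real-number model customary in variate generation. Arithmetic, comparisons, elementary functions, evaluations of $\Phi$ and of the marginal quantile functions, and uniform or normal variates each cost one operation.

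### 1.2. Problem Statement and Preliminaries

Let $\Sigma$ be a correlation matrix, possibly singular. Factor it as $\Sigma_{il}=a_i\cdot a_l$ with unit vectors $a_i\in\mathbb R^n$. Given marginals $F_1,\dots,F_n$, the NORTA vector is
$$X_i=\Psi_i(a_i\cdot\mathbf N),\qquad\Psi_i=F_i^{-1}\circ\Phi .$$
We wish to generate $\mathbf X$ given $C\mathbf X>v$, where $C$ is a $k\times n$ matrix with no zero row. For continuous marginals, strictness of the inequalities is immaterial. For $x\in\mathbb R^n$ write $z_i=a_i\cdot x$, and put
$$S_j(x)=\sum_iC_{ji}\Psi_i(z_i),\qquad \mathcal F_N=\{x:S(x)>v\},\qquad p=\gamma(\mathcal F_N).$$
We assume $p>0$. It suffices to generate $\mathbf N$ given $\mathcal F_N$. The following assumption is in force everywhere except in §7.

**Assumption 1.** *All entries of $\Sigma$ and $C$ are nonnegative.*

Call a function $W$ *monotone* if $W(x')\ge W(x)$ whenever $a_i\cdot x'\ge a_i\cdot x$ for all $i$. Each $S_j$ is monotone. The vector $b=\sum_ia_i$ satisfies $|b|\le n$ and $a_i\cdot b\ge1$. Hence every monotone $W$ obeys
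$$W(x+sb)\ge W(x')\quad\text{whenever }|x-x'|\le s. \tag{4}$$

Let $t$ be the least positive integer for which $(\Psi_1(t),\dots,\Psi_n(t))$ satisfies the constraints. If $t\ge2$, every point of $\mathcal F_N$ has $\max_iz_i>t-1$. A union bound gives the first inequality below, and the second is Slepian's (1962):
$$t\le1+\sqrt{2\log(n/p)},\qquad \gamma\{z_i\ge s\text{ for all }i\}\ge e^{-n\Lambda(s)}. \tag{5}$$

**Definition 1.** A distribution function $F$ has *order* $\alpha>0$ if the $[1,\infty]$-valued function $(1-\log(1-F))^{1/\alpha}$ is convex on $\mathbb R$.

Each order implies all smaller ones. Order 1 is exactly the IFR property, which every distribution with a log-concave density has. We call $F$ *strongly IFR* if it has an order $\alpha>1$. Here are examples.

- A Weibull distribution with shape $\alpha\ge1$ has order $\alpha$.
- If $(1-F)^{1/m}$ is concave where it is positive, with $m>1$, then $F$ has order $m/(m-1)$. This is because $(1-m\log y)^{1-1/m}$ is convex and decreasing on $(0,1]$. By Borell (1975), this covers uniform and triangular distributions, and beta distributions with both parameters at least one.
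- The normal distribution has order 2, that is, $H\le2r(1+\Lambda)$. For $z\le0$ this is clear. For $z\ge0$, (1) and (2) give $H/r\le(z+r)(z+2r)\le z^2+3\le 2(1+\Lambda)$.

Inverting the convex function in Definition 1 shows that a marginal of order $\alpha$ has
$$\Psi_i=\chi_i\circ T_\alpha,\qquad T_\alpha=(1+\Lambda)^{1/\alpha}, \tag{6}$$
where $\chi_i$ is concave and nondecreasing on $(1,\infty)$. In particular, each $S_j$ is bounded above by a polynomial in $|x|$.

### 1.3. Contributions

The first three results hold under Assumption 1. In the first two, the marginals have order $\alpha>1$, and $K=15\alpha/(\alpha-1)$.

1. The function $u\mapsto\mathrm E\prod_j((C\mathbf X)_j-u_j)_+^K$ is log-concave. The corresponding tilts of $\gamma$ have Poincaré constant at most $K$, whatever $n$, $k$, $\Sigma$ and $u$ are (Theorem 1).
2. P-NORTA is exact and accepts each proposal with probability at least $e^{-(K+1)k}$, in every dimension and at every rarity (Theorem 2). Each proposal has expected cost polynomial in $n$, $k$, $K$ and $\log(1/p)$ (Theorem 3).
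3. For $k=1$ and arbitrary IFR marginals, exact sampling has expected cost polynomial in $n$ and $\log(1/p)$ (Theorem 4).
4. Sampling is NP-hard with unrestricted $k$, with negative correlations, or over the marginals of any fixed order $\alpha<1$. Under the randomized gap exponential time hypothesis, the factor $2^{O(k)}$ cannot be replaced by $2^{o(k)}$ (Theorem 5).

## 2. An Overview of P-NORTA

C-NORTA majorizes the indicator of $\mathcal F_N$ by the indicator of a piecewise-linear set. P-NORTA majorizes it by a product of powers of the constraint slacks, which explains the name. Let the marginals have order $\alpha>1$, let $K=15\alpha/(\alpha-1)$, and for $u\le v$ define
$$M(u)=\int\prod_{j=1}^k(S_j-u_j)_+^K\,d\gamma,\qquad d\nu_u=\frac1{M(u)}\prod_{j=1}^k(S_j-u_j)_+^K\,d\gamma .$$
Any $\nu_u$ with $u<v$ can serve as a proposal. The algorithm chooses $u$ by reflecting the overshoot of a pilot sample, so it needs no dominating point and no optimization.

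**Algorithm 1 (P-NORTA)**

*Inputs:* Marginals of order $\alpha>1$; $\Sigma$; $C$; $v$.
*Outputs:* Random variate $\mathbf X$.

1. Generate $x'\sim\nu_v$ and set $\delta=S(x')-v$.
2. Generate $x\sim\nu_{v-\delta}$.
3. If $x\in\mathcal F_N$, accept $x$ with probability $\prod_j\big(\delta_j/(S_j(x)-v_j+\delta_j)\big)^K$.
4. If $x$ is accepted, deliver $X_i=\Psi_i(a_i\cdot x)$, $i=1,\dots,n$. Otherwise, go to Step 1.

**Proposition 1.** *Algorithm 1 delivers the law of $\mathbf X$ given $C\mathbf X>v$. Each round accepts with probability*
$$P_{\rm acc}=p\;\mathrm E\Big[\prod_j\delta_j^K\Big/M(v-\delta)\Big].$$

PROOF. Almost surely $\delta>0$. Given $\delta$, the accepted point has subprobability density $\gamma\,1_{\mathcal F_N}\prod_j\delta_j^K/M(v-\delta)$. This is a positive multiple of the target density. ∎

It remains to bound $P_{\rm acc}$ (§4) and to generate from $\nu_u$ (§5). Both tasks rest on the inequality proved next.

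## 3. A Poincaré Inequality for Tilted NORTA Measures

We use the classical $L^2$ method based on Bochner's identity, as in Cordero-Erausquin et al. (2004). That method normally discards the Hessian of the test function. We keep it, divide it among the directions $a_i$ by a Perron–Frobenius inequality, and use each share to absorb the convexity of $\Psi_i$. The role of nonnegativity is suggested by the tractability of certain operator norms of nonnegative matrices (Boyd 1974, Bhaskara and Vijayaraghavan 2011).

The absorption step needs a scalar inequality.

**Proposition 2.** *Let $\varepsilon\in[0,1)$, $K>1$ and $\kappa=1/K$. Put*
$$\varrho=r-\frac{\varepsilon H}{1+\Lambda},\qquad\beta=(1-\kappa)\frac{r^2}{1+r^2}.$$
*The inequality*
$$(1-\beta)\varrho+z\beta-\beta'\le\frac{1-\kappa}m+m\beta(1-\kappa-\beta)\qquad\text{for all }m>0 \tag{7}$$
*holds in each of the following cases:*

*(a) at every $z$, if $\varepsilon>0$ and $K\ge15/\varepsilon$;*

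*(b) at every $z\le R$, if $R\ge0$ and $K\ge3(R+3)^4$.*

PROOF. Set
$$\beta_0=\frac{r^2}{1+r^2},\qquad \omega=\frac r{1+r^2},\qquad s=\frac{r^4}{2(1+r^2)}+\frac{\varepsilon H}{2r(1+\Lambda)}.$$
We first check that in both cases
$$\frac s{1+r^2}\ge\frac1{K-1}=\frac\kappa{1-\kappa}. \tag{8}$$

In case (a), $1/(K-1)\le\varepsilon/14$. For $z\le0$ the left side of (8) is at least $\beta_0^2/2\ge2/(2+\pi)^2>1/14$. For $z\ge0$ we have $r\le\min(1,H)$, $zr\le1$ and $\Lambda\le\log2+zH$. Hence $r(1+\Lambda)/H\le3$, and the left side of (8) is at least $\varepsilon/12$.

In case (b), (1) gives $1\le r(R)(R+2r(R))$, so $r(z)\ge r(R)\ge1/(R+2)$. Then $\beta_0^2/2\ge\frac12(R+3)^{-4}\ge1/(K-1)$. This proves (8).

By (1),
$$(1-\beta_0)r+z\beta_0-\beta_0'=\omega\Big[1+zr+\frac{2\sigma}{1+r^2}\Big]=\omega\Big[2-r^2+\sigma\frac{1-r^2}{1+r^2}\Big]\le\omega\Big[2-\frac{r^4}{1+r^2}\Big],$$
where the last step uses $\sigma(1-r^2)\le r^2$. Therefore
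$$(1-\beta_0)\varrho+z\beta_0-\beta_0'\le2\omega(1-s).$$
The left side of (7) is $1-\kappa$ times the left side of this display, plus $\kappa\varrho$. By (8),
$$\kappa\varrho\le\kappa\omega(1+r^2)\le(1-\kappa)\omega s,\qquad 1-s/2\le(1+s)^{-1/2}\le\sqrt{1-\kappa}.$$
So the left side of (7) is at most $2(1-\kappa)^{3/2}\omega$. The right side equals $(1-\kappa)/m+m(1-\kappa)^2\omega^2$, which is at least this large by the arithmetic–geometric mean inequality. ∎

**Proposition 3.** *Let $\kappa$ and $\varrho$ be as in Proposition 2. Suppose that each $\Psi_i$ is smooth with $\Psi_i'\ge0$ and $\Psi_i''\le\varrho\Psi_i'$, and that (7) holds wherever some $\Psi_i'$ is positive. Let $G_1,\dots,G_k$ be smooth functions on $\mathbb R$ with*
$$G_j'\ge0,\qquad-\kappa(G_j')^2\le G_j''\le0. \tag{9}$$
*Put $V=\sum_jG_j(S_j)$ and $L=\Delta+(\nabla V-x)\cdot\nabla$. Suppose that $e^V\gamma$ normalizes to a probability measure $\mu$. Then every $f\in C_c^\infty(\mathbb R^n)$ satisfies*
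$$\int(Lf)^2d\mu\ge\kappa\int|\nabla f|^2d\mu+\sum_j\int|G_j''(S_j)|\,(\nabla S_j\cdot\nabla f)^2d\mu. \tag{10}$$

PROOF. Below, $G_j$ and its derivatives are evaluated at $S_j$. In terms carrying the index $i$, the functions $\Psi_i$, $\varrho$ and $\beta$ are evaluated at $z_i$. Write $D_i=a_i\cdot\nabla$ and
$$\xi_i=D_if,\qquad w_i=\sum_jG_j'C_{ji}\Psi_i',\qquad d_i=\sum_jG_j'C_{ji}\Psi_i'',\qquad m_i=D_iV=\sum_l\Sigma_{il}w_l .$$
Then $m_i\ge w_i\ge0$ and $d_i\le\varrho w_i$. With $\|\cdot\|$ the Frobenius norm, Bochner's identity reads
$$\int(Lf)^2d\mu=\int\Big[\|\nabla^2f\|^2+|\nabla f|^2-\sum_id_i\xi_i^2+\sum_j|G_j''|(\nabla S_j\cdot\nabla f)^2\Big]d\mu .$$
It therefore suffices to prove
$$\sum_i\int d_i\xi_i^2\,d\mu\le\int\big[\|\nabla^2f\|^2+(1-\kappa)|\nabla f|^2\big]d\mu. \tag{11}$$

*Dividing among directions.* Put $\lambda_i=w_i/m_i$, with $\lambda_i=0$ if $w_i=0$. Restrict the nonnegative matrix $\operatorname{diag}(\lambda)\Sigma$ to the indices with $w_i>0$, if there are any. It has the positive eigenvector $w$ with eigenvalue 1, so its spectral radius is 1. Its nonzero eigenvalues are those of $\sum_i\lambda_ia_ia_i^{\mathsf T}$. Hence $\sum_i\lambda_i(a_i\cdot y)^2\le|y|^2$ for all $y$, and pointwise
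$$\sum_i\lambda_i\xi_i^2\le|\nabla f|^2,\qquad\sum_i\lambda_i(D_i\xi_i)^2\le\sum_i\lambda_i|(\nabla^2f)a_i|^2\le\|\nabla^2f\|^2. \tag{12}$$

*One direction.* Assumption 1 gives $D_iS_j\ge0$, so $G_j'D_iS_j\le m_i$. Since $D_iz_i=1$, (9) yields
$$D_iw_i=d_i+\sum_jG_j''\,(D_iS_j)\,C_{ji}\Psi_i'\ge d_i-\kappa m_iw_i .$$
The logarithmic derivative of the density of $\mu$ along $a_i$ is $m_i-z_i$. Integration by parts gives
$$\int\beta d_i\xi_i^2d\mu\le\int\beta(D_iw_i+\kappa m_iw_i)\xi_i^2d\mu=\int w_i\Big[\big(z_i\beta-\beta'-(1-\kappa)m_i\beta\big)\xi_i^2-2\beta\xi_iD_i\xi_i\Big]d\mu .$$
Where $w_i>0$, use $-2\beta\xi_iD_i\xi_i\le m_i\beta^2\xi_i^2+(D_i\xi_i)^2/m_i$. Adding the bound $(1-\beta)d_i\le(1-\beta)\varrho w_i$, we obtain
$$\int d_i\xi_i^2d\mu\le\int w_i\big[(1-\beta)\varrho+z_i\beta-\beta'-m_i\beta(1-\kappa-\beta)\big]\xi_i^2d\mu+\int\lambda_i(D_i\xi_i)^2d\mu .$$
By (7), the first integral on the right is at most $(1-\kappa)\int\lambda_i\xi_i^2d\mu$. Sum over $i$ and apply (12) to get (11). ∎

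Part (i) of the next theorem is what P-NORTA needs. Part (ii) is used in §6.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Let the marginals have order $\alpha>1$, and let $K_1,\dots,K_k\ge K=15\alpha/(\alpha-1)$. Then*
$$u\mapsto\int\prod_j(S_j-u_j)_+^{K_j}\,d\gamma$$
*is log-concave on $\mathbb R^k$. Wherever it is positive, the probability measure proportional to $\prod_j(S_j-u_j)_+^{K_j}\gamma$ has Poincaré constant at most $K$.*

*(ii) Let the marginals be IFR, let $k=1$, and let $R,\theta\ge0$. Put $S^R(x)=\sum_iC_{1i}\Psi_i(\min(z_i,R))$. The probability measure proportional to $e^{\theta S^R}\gamma$ has Poincaré constant at most $3(R+3)^4$.*

PROOF. *The smooth case.* Assume first the hypotheses of Proposition 3. The functions $Lf$, $f\in C_c^\infty$, are dense among the mean-zero functions in $L^2(\mu)$. Indeed, a function $g$ orthogonal to all of them is smooth and satisfies $Lg=0$, by elliptic regularity. Then $\int|\nabla(\zeta g)|^2d\mu=\int g^2|\nabla\zeta|^2d\mu$ for every cutoff function $\zeta$, which forces $g$ to be constant.

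For bounded, locally Lipschitz $g$, it follows that
$$\operatorname{Var}_\mu g=\sup_f\int\big[2\nabla g\cdot\nabla f-(Lf)^2\big]d\mu .$$
Insert (10), keep only its first term, and complete the square. This gives $\operatorname{Var}_\mu g\le K\int|\nabla g|^2d\mu$.

Suppose also that each $G_j'$ is bounded, so that $G_j''$ is bounded by (9). For $y\in\mathbb R^k$ take $g=\sum_jy_jG_j'(S_j)$, whose gradient is $\sum_jy_jG_j''\nabla S_j$. Keeping only the second term of (10) gives
$$\operatorname{Var}_\mu g+\int\sum_jy_j^2G_j''\,d\mu\le0 .$$
The left side is the second derivative at $s=0$ of $\log\int\exp\sum_jG_j(S_j-sy_j)\,d\gamma$. Condition (9) is invariant under translation of $G_j$. Hence $u\mapsto\int\exp\sum_jG_j(S_j-u_j)\,d\gamma$ is log-concave. This passage from a variance bound to log-concavity follows Brascamp and Lieb (1976).

*Proof of (i).* Let $0<\eta\le1$. In (6), replace $\chi_i(y)$ by the average of $\chi_i(y+s)$ against a smooth probability density on $s\in[0,\eta]$. The new function is smooth, concave and nondecreasing. With $\varepsilon=1-1/\alpha$ we have $T_\alpha''=\varrho T_\alpha'$, so the smoothed $\Psi_i$ satisfies $\Psi_i''\le\varrho\Psi_i'$.

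Take $G_j=K_j\log\varphi$, where $\varphi(s)=\eta\log(1+e^{s/\eta})$. The function $\varphi$ is increasing, convex and log-concave, and $\varphi'/\varphi\le1/\eta$. Thus $G_j'$ is bounded and (9) holds. By Proposition 2(a), the smooth case applies to $G_j(\cdot-u_j)$.

As $\eta\to0$, the weights $e^V$ converge pointwise to $\prod_j(S_j-u_j)_+^{K_j}$, and they are dominated by a polynomial in $|x|$. Both conclusions pass to the limit.

*Proof of (ii).* The function $\Psi_i(\min(z,R))$ has the form (6) with $\alpha=1$ and with $\chi_i$ constant on $[T_1(R),\infty)$. The same smoothing preserves this constancy, so (7) is needed only for $z\le R$. Apply the smooth case with $G_1(s)=\theta s$, $\varepsilon=0$ and Proposition 2(b), and let $\eta\to0$. ∎

For normal marginals, or for independent coordinates with log-concave densities, the log-concavity in (i) follows from Prékopa (1973). Theorem 1 does not need a log-concave joint density. Navarro and Pellerey (2022) study the related question of when dependent sums remain IFR.

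## 4. Sampling Efficiency

**Theorem 2.** *Let Assumption 1 hold, let the marginals have order $\alpha>1$, and let $K=15\alpha/(\alpha-1)$. For every $n$, $\Sigma$, $C$ and $v$ with $p>0$, Algorithm 1 has*
$$P_{\rm acc}\ge e^{-(K+1)k}.$$

PROOF. Expectations refer to the pilot overshoot $\delta$. The definition of $\nu_v$ gives
$$\mathrm E\prod_j\delta_j^{-K}=\frac p{M(v)},\qquad\theta_j:=-\frac{\partial\log M}{\partial u_j}(v)=K\,\mathrm E[\delta_j^{-1}].$$
By Theorem 1(i), $M(v-\delta)\le M(v)e^{\theta\cdot\delta}$. Proposition 1, the Cauchy–Schwarz inequality and Jensen's inequality then give
$$P_{\rm acc}\ge\mathrm E\Big[\prod_j\delta_j^{-K}\Big]\,\mathrm E\Big[e^{-\theta\cdot\delta}\prod_j\delta_j^K\Big]\ge\big(\mathrm Ee^{-\theta\cdot\delta/2}\big)^2\ge e^{-\theta\cdot\mathrm E\delta}.$$

Fix $j$ and apply Theorem 1(i) again, with the $j$th exponent raised by one. The function
$$\psi(s)=\frac1{M(v)}\int(S_j-s)_+^{K+1}\prod_{l\ne j}(S_l-v_l)_+^K\,d\gamma$$
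is log-concave and twice differentiable. At $s=v_j$,
$$\psi=\mathrm E\delta_j,\qquad\psi'=-(K+1),\qquad\psi''=(K+1)\theta_j .$$
The inequality $\psi\psi''\le(\psi')^2$ says that $\theta_j\mathrm E\delta_j\le K+1$. Summing over $j$ completes the proof. ∎

## 5. Implementation

### 5.1. Generating from a Monotone Weight

The density of $\nu_u$ vanishes outside a set that may be nonconvex, and we have no useful bound on its derivatives. We show that monotonicity can replace smoothness in the analysis of a lattice walk of the kind used by Applegate and Kannan (1991). The remaining bias is removed by an exhaustive calculation that is performed with very small probability. That device is due to Göbel et al. (2024) for finite state spaces.

**Proposition 4.** *Let $B\ge1$ be given. Let $W$ be a continuous monotone function with $0\le W(x)\le e^{B|x|}$ and $W(Bb)\ge1$. Suppose the probability measure $\mu\propto W\gamma$ has Poincaré constant at most $B$. Then $\mu$ can be sampled exactly, with an expected number of operations and evaluations of $W$ that is polynomial in $n$ and $B$.*

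PROOF. Let $\rho=(c_1nB)^3$, where $c_1$ is a sufficiently large absolute constant, and let $h=1/(20n^2\rho)$. Put
$$Z=\int W\,d\gamma,\qquad\bar Z=2^{n/2}e^{B^2},\qquad\eta=2^{n/2}e^{-\rho^2/8}.$$
Then $Z\le\bar Z$, and $W\gamma\le\eta\gamma_2$ on $\{|x|\ge\rho\}$.

*Step 1: A majorizing function.* Let $\Omega=\{c\in h\mathbb Z^n:|c|\le\rho+2\}$, and let $Q_c=c+[0,h]^n$ be the cell at $c$. Let $\tau$ be a lattice point nearest to $2\sqrt n\,hb$. By (4), $W(x+\tau)\ge W(x')$ whenever $|x-x'|\le\sqrt n\,h$.

Also $2|\tau|+\sqrt n\,h\le0.3/\rho$. Over this distance, $\gamma$ changes by a factor of at most 2 within the ball of radius $2\rho$. For $c\in\Omega$ define $q(c)=h^n\gamma(c)W(c+\tau)$. We obtain
$$h^nW(x)\gamma(x)\le2q(c)\quad\text{if $c$ is a vertex of a cell containing }x, \tag{13}$$
$$q(c)\le2h^nW(x)\gamma(x)\quad\text{if }x\in Q_c+2\tau. \tag{14}$$
In particular $q(\Omega)\le2Z$, and $q(c)\le2q(c')$ for every vertex $c'\in\Omega$ of $Q_c+2\tau$.

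Let $c_0$ be a lattice point nearest to $Bb$. Then $q(c_0)\ge q_0:=h^n\gamma(c_0)$. Set
$$D=64nBh^{-2},\qquad T=\lceil D\rho^2\rceil,\qquad N=5n2^nT\,|\Omega|\,\bar Z/q_0 .$$
Since $\log N=O(n^2B^2\log\rho)$, a large $c_1$ ensures $N^2\le e^\rho$ and $\eta\le q_0/2\le Z$. The function
$$\sum_{c\in\Omega}2q(c)h^{-n}1_{Q_c}+\eta\gamma_2$$
therefore majorizes $W\gamma$ and has mass at most $5Z$. Rejection from it succeeds with probability at least $1/5$.

It remains to select a mixture component exactly. That is, we must sample the distribution $\pi^+$ on $\Omega\cup\{*\}$ proportional to the weights $2q(c)$ and $\eta$.

*Step 2: A Markov chain.* Let $\pi=q/q(\Omega)$. Run the Metropolis chain for $\pi$ from $c_0$, with the following proposals:

- with probability $1/2$, stay;
- with probability $1/4$, add $\pm h$ to a uniformly chosen coordinate;
- with probability $1/4$, add $\pm(2\tau+he)$, with $e$ uniform on $\{0,1\}^n$.

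Signs are fair, and moves out of $\Omega$ are rejected. Write $[c,c']=\min(q(c),q(c'))(f(c)-f(c'))^2$, taken to be zero unless both points are in $\Omega$. The Dirichlet form $\mathcal E$ of the chain satisfies
$$q(\Omega)\mathcal E(f)=\frac{\mathcal E_1}{8n}+\frac{\mathcal E_2}8,\qquad\mathcal E_1=\sum_{\text{lattice edges}}[c,c'],\qquad\mathcal E_2=\sum_c\mathrm E_e[c,c+2\tau+he].$$

Take $f$ on $\Omega$ with $|f|\le1$, and extend it by zero to the lattice. Let $g$ be its multilinear interpolation and $\bar g=\int g\,d\mu$. The average of $g$ over a cell is the average of $f$ over the vertices of that cell. Hence
$$(f(c)-\bar g)^2\le2\mathrm E_e\big(f(c)-f(c+2\tau+he)\big)^2+2h^{-n}\int_{Q_c+2\tau}(g-\bar g)^2dx .$$
Multiply by $q(c)$, sum over $|c|\le\rho+1$, and use (14). The other points of $\Omega$ have total weight at most $2\eta$, again by (14). The Poincaré inequality now gives
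$$q(\Omega)\operatorname{Var}_\pi f\le4\mathcal E_2+4B\int|\nabla g|^2W\,d\gamma+8\eta .$$

Within a cell, a partial derivative of $g$ is a convex combination of the difference quotients along $2^{n-1}$ parallel edges. Each coefficient has average $2^{1-n}$ over the cell, and each edge lies in $2^{n-1}$ cells. By Jensen's inequality and (13), the cells meeting $\{|x|\le\rho\}$ contribute at most $2h^{-2}\mathcal E_1$ to the last integral. The other cells contribute at most $4nh^{-2}\eta$. After rescaling, every $f$ satisfies
$$\operatorname{Var}_\pi f\le D\big(\mathcal E(f)+\eta\|f\|_\infty^2/q_0\big). \tag{15}$$

Let $f_s$ be the density, relative to $\pi$, of the chain after $s$ steps. Then $\|f_s\|_\infty\le1/\pi(c_0)\le N$. The chain is lazy and reversible, so $\operatorname{Var}_\pi f_{s+1}\le\operatorname{Var}_\pi f_s-\mathcal E(f_s)$. Iterating with (15),
$$\operatorname{Var}_\pi f_T\le Ne^{-\rho^2}+D\eta N^2/q_0\le2N^3e^{-\rho^2/8}.$$
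Also $|\pi-\pi^+|\le\eta/q_0$ at every point. For large $c_1$, the law $P_T$ of the chain at time $T$ therefore satisfies $|P_T-\pi^+|\le e^{-\rho}$ at every point.

*Step 3: Removing the bias.* Draw $c\sim P_T$ and a uniform variate $U$. Keep $c$ if $UP_T(c)\le\pi^+(c)$. Otherwise draw from the distribution proportional to $(\pi^+-P_T)_+$. The result has law exactly $\pi^+$.

The comparison can almost always be settled without computing $P_T$. The number $\ell(c)=2q(c)/(5\bar Z)$ is at most $\pi^+(c)$. So $U\le1-e^{-\rho}/\ell(c)$ implies $UP_T(c)\le\pi^+(c)$. This quick test fails with probability at most
$$\sum_{c:\,q(c)>0}e^{-\rho}\Big(\frac{\pi^+(c)}{\ell(c)}+1\Big)\le Ne^{-\rho}.$$
Only then do we tabulate $\pi^+$ and $P_T$, which takes $O(N)$ operations and evaluations. The expected cost of tabulation is $O(N^2e^{-\rho})=O(1)$. Finally, $T$ is polynomial in $n$ and $B$. ∎

### 5.2. The Total Cost

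**Theorem 3.** *Under the assumptions of Theorem 2, Algorithm 1 can be implemented exactly with expected cost*
$$e^{(K+1)k}\operatorname{poly}\big(n,k,K,\log(1/p)\big).$$
*The polynomial is universal, and $p$ need not be known.*

PROOF. Find $t$ by trying $1,2,\dots$. For $u\le v$ put
$$\psi_j(s)=\sum_iC_{ji}\Psi_i(s)-u_j,\qquad W=\prod_j\big((S_j-u_j)_+/\psi_j(t+1)\big)^K .$$
This function is continuous and monotone, and $W(Bb)\ge1$ for $B\ge t+1$.

We have $S_j(x)-u_j\le\psi_j(|x|)$, so $W(x)\le1$ for $|x|\le t+1$. The marginals are IFR, so $\psi_j(s)$ is a concave function of $\Lambda(s)$. It is positive at $s=t$. Since $\Lambda(t+1)-\Lambda(t)\ge1$, for $s\ge t+1$ we get
$$\frac{\psi_j(s)}{\psi_j(t+1)}\le\frac{\Lambda(s)-\Lambda(t)}{\Lambda(t+1)-\Lambda(t)}\le\Lambda(s)\le e^s .$$
Thus $W(x)\le e^{kK|x|}$.

By Theorem 1(i), Proposition 4 applies to $\nu_u$ with $B=\max(kK,t+1)$, uniformly in $u\le v$. By (5), each round has polynomial expected cost. Theorem 2 and Wald's identity finish the proof. ∎

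The sampler also yields estimates of $p$, through the nested-set method of Huber and Schott (2014).

**Corollary 1.** *If, in addition, the marginals are continuous, then $p$ can be estimated within a factor $e^{\pm\epsilon}$, with probability at least $3/4$, at expected cost $e^{(K+1)k}\operatorname{poly}(n,k,K,\log(1/p),1/\epsilon)$.*

PROOF. The function $Y=\min_j(S_j-v_j)$ increases strictly along $b$, so its law under $\gamma$ has no atoms. Draw $Y_1$ unconditionally. While $Y_m\le0$, use Theorem 3 to draw $Y_{m+1}$ from the law of $Y$ given $Y>Y_m$. Each such region has probability at least $p$.

The numbers $-\log\gamma\{Y>Y_m\}$ are the arrival times of a unit Poisson process. So the number of $m$ with $Y_m\le0$ is Poisson with mean $\log(1/p)$, which is at most $n\Lambda(t)$ by (5). Average $\lceil4n\Lambda(t)/\epsilon^2\rceil$ independent counts and apply Chebyshev's inequality. ∎

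## 6. Half-Spaces with General IFR Marginals

The constant $K$ diverges as $\alpha\downarrow1$. For a single constraint, exponential tilting reaches the endpoint $\alpha=1$. The bound we obtain on its acceptance probability is inverse polynomial rather than constant.

**Theorem 4.** *Let Assumption 1 hold, let $k=1$, and let the marginals be IFR. Then $\mathbf X$ given $C\mathbf X>v$ can be generated exactly, with expected cost bounded by a universal polynomial in $n$ and $\log(1/p)$.*

PROOF. Let $Q$ be the coordinate cube with center $(t+1)b$ and side $2/\sqrt n$. On $Q$ every $z_i$ is at least $t$, and $\gamma(Q)$ is a computable product. Let $R$ be the least integer with $R\ge t$ and $2^{n/2}e^{-R^2/4}\le\gamma(Q)$. Then $R=O(nt)$.

With $S^R$ as in Theorem 1(ii), put $A=\{S^R>v\}$. This set is open and has a monotone indicator. It satisfies
$$Q\subset A\subset\mathcal F_N\subset A\cup\{|x|>R\},\qquad\gamma(A)\ge e^{-n\Lambda(t)}.$$

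*Step 1: Sampling from $A$.* Set
$$\Delta=\max S^R-v>0,\qquad J=n\Lambda(R)+1,\qquad B=3(R+3)^4 .$$
Let $\mu_\theta=e^{\theta(S^R-v)}\gamma/Z_\theta$, where $Z_\theta$ is the normalizing constant. By Theorem 1(ii), Proposition 4 applies to $W=e^{\theta(S^R-v-\Delta)}$ for every $\theta\ge0$.

In each trial, draw $\theta$ uniformly from $[0,(J+1)/\Delta]$ and then $x\sim\mu_\theta$. Accept with probability $1_A(x)e^{-\theta(S^R(x)-v)}$. An accepted point has law $\gamma(\cdot\mid A)$. Given $\theta$, the acceptance probability is $\gamma(A)/Z_\theta$.

We claim that some $\theta^*\in[0,J/\Delta]$ satisfies
$$\gamma(A)/Z_{\theta^*}\ge1/(30Bn^2q),\qquad\text{where } q=2+n\Lambda(t). \tag{16}$$
If $\gamma(A)\ge1/2$, take $\theta^*=0$. Otherwise, (5) gives $\mu_\theta(A^c)\le1/Z_\theta\le1/e$ at $\theta=J/\Delta$. By continuity we can choose $\theta^*$ so that $\mu=\mu_{\theta^*}$ has $\mu(A)=1/2$.

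By (4), the function $d(x)=\inf\{s:x+sb\in A\}$ is finite and 1-Lipschitz, and $A=\{d<0\}$. Let $\eta=1/(n\sqrt q)$, and consider the shell $E=\{0\le d<\eta\}$. The Poincaré inequality for $\min(1,d_+/\eta)$ gives
$$\tfrac12\big(\tfrac12-\mu(E)\big)\le B\eta^{-2}\mu(E),$$
so $\mu(E)\ge\eta^2/(6B)$. On $E$ we have $S^R\le v$, and $E\subset A-\eta b$. By (3),
$$Z_{\theta^*}\,\mu(E)\le\gamma(A-\eta b)\le e^{3/2}\gamma(A)\le5\gamma(A).$$
This proves (16).

For $\theta\in[\theta^*,\theta^*+1/\Delta]$ we have $Z_\theta\le eZ_{\theta^*}$. Each trial therefore succeeds with probability at least $1/(30eBn^2q(J+1))$.

*Step 2: Restoring the omitted region.* Draw $x\sim\gamma(\cdot\mid A)$ and toss a fair coin. On heads, deliver $x$. On tails, if $x\in Q$, draw $x'\sim\gamma_2$ and deliver it with probability
$$1_{\mathcal F_N\setminus A}(x')\,\frac{\gamma(x')}{\gamma(Q)\gamma_2(x')}.$$
This is at most 1 by the choice of $R$. If nothing has been delivered, repeat.

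One round has output subdensity $\gamma1_{\mathcal F_N}/(2\gamma(A))$. It is therefore exact and succeeds with probability at least $1/2$. The bound on $t$ in (5) completes the proof. ∎

## 7. Limits of Efficient Sampling

We now show that the problem becomes hard when any one of three restrictions is lifted. In this section a *sampler* need only come within total variation distance $1/4$ of the target. We call sampling *NP-hard* if an NP-hard problem reduces in polynomial time to instances with polynomially bounded $\log(1/p)$, in such a way that a solution can be read from one output with probability at least $1/2$.

The randomized gap exponential time hypothesis (Gap-ETH; see Dinur 2016) asserts the following for some $\epsilon>0$. No randomized $2^{o(m)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\epsilon m$ clauses.

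**Theorem 5.** *Sampling is NP-hard in each of the following settings, all of which have $C\ge0$.*

*(i) The number $k$ is unrestricted, and the correlations lie in $\{0,1/2\}$. All marginals equal one fixed continuous $F$ whose support has left endpoint 0, such as a uniform or Weibull distribution. In this setting, Gap-ETH also excludes running time $2^{o(k)}\operatorname{poly}(n,\log(1/p))$.*

*(ii) There is one constraint, the marginals are Weibull with shape 2, and the correlations lie in $\{0,-1/3\}$.*

*(iii) There is one constraint and the correlations are nonnegative. The marginals, which are part of the input, have a fixed order $\alpha\in(0,1)$.*

PROOF. Write $Z_i=a_i\cdot\mathbf N$.

(i) For some $\eta>0$, it is NP-hard to find a vertex cover within $\eta N$ of the minimum size in bounded-degree graphs with $N$ vertices. The reduction from gap 3-SAT has linear size (Papadimitriou and Yannakakis 1991, Arora et al. 1998). So Gap-ETH excludes time $2^{o(N)}$ for this problem.

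Give each vertex $u$ a block of $L$ coordinates $Z_{u,s}=(Y_u-Y_{u,s})/\sqrt2$, where all the $Y$'s are independent standard normals. Fix $c>0$ with $F(c)<1$. For each edge $uu'$ and all $s,s'\le L$, impose
$$X_{u,s}+X_{u',s'}>c .$$

Let $q(y)=\Pr(\min_sX_{u,s}>y)$. By symmetry, $\Pr(\min_sZ_{u,s}>0)=1/(L+1)$. Replacing the threshold 0 by another constant amounts to shifting $Y_u$ alone. Applying (3) in both directions shows that $q(c)$ and $q(c/2)$ are both $L^{-1+o(1)}$. Fix a constant $L$ with $q(c/2)^{1+\eta}\le q(c)/4$.

For a feasible point, $U=\{u:\min_sX_{u,s}>c/2\}$ is a vertex cover. If $\tau$ is the minimum cover size, then $p\ge q(c)^\tau$. Since the blocks are independent,
$$\Pr(|U|\ge\tau+\eta N\mid C\mathbf X>v)\le2^N\frac{q(c/2)^{\tau+\eta N}}{q(c)^\tau}\le2^{-N}.$$
The quantities $n$, $k$ and $\log(1/p)$ are all $O(N)$, which proves both assertions.

(ii) Maximum cut is NP-hard on cubic graphs (Yannakakis 1978). Let $A$ be the adjacency matrix of such a graph, and take $\Sigma=I-A/3$. For $y\in\{0,1\}^n$, the variance of $y\cdot\mathbf Z$ is one third of the size of the cut defined by $y$. Let $\omega^2\in[1,n/2]$ be the largest such variance.

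Take $\Psi_i=\sqrt{2\Lambda}$, which lies between $z_+$ and $z_++2$ by (2). Impose $\sum_iX_i>v=n^4$. Then $p\ge\bar\Phi(v/\omega)$.

For a feasible point, the vector $y_i=1\{Z_i>0\}$ satisfies $y\cdot\mathbf Z>v-2n$. The conditional probability that it is not a maximum cut is at most
$$\frac{2^n}{\bar\Phi(v/\omega)}\exp\Big(-\frac{(v-2n)^2}{2(\omega^2-1/3)}\Big)\le\exp\Big(-\frac{v^2}{6\omega^4}+O(nv)\Big)\to0 .$$

(iii) We reduce from finding a clique of size $s$ in a graph with adjacency matrix $A$. Put
$$\epsilon=n^{-6},\qquad\lambda=\epsilon^{-2},\qquad\Sigma=I+\epsilon A,\qquad\Psi_i=\min\big(\sqrt{2(1+\Lambda)}/\lambda,\,1\big)^{2/\alpha}.$$
Here $\Psi_i=\min(cT_\alpha,1)$ for a constant $c$. The function in Definition 1 equals $\max(1,x/c)$ for $x<1$ and $\infty$ otherwise, so the marginals have order $\alpha$. Impose $\sum_iX_i>s-1/\lambda$, and write $J(y)=y^{\mathsf T}\Sigma^{-1}y$.

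For any 0–1 vector $y^*$ with $s$ ones, all $\mathbf Z\in\lambda y^*+[0,1]^n$ are feasible. Thus $\log(1/p)\le\lambda^2J(y^*)/2+O(n\lambda)$.

Now let $y^*$ indicate an $s$-clique. We have $J(\mathbf Z)=|\mathbf N|^2$ and $\Pr(|\mathbf N|\ge\sqrt n+u)\le e^{-u^2/2}$. So, with conditional probability $1-o(1)$, the vector $y=\mathbf Z/\lambda$ satisfies $J(y)\le J(y^*)+O(n^2/\lambda)$. In operator norm, $\Sigma^{-1}=I-\epsilon A+O(\epsilon^2n^2)$. It follows that $|y|^2=O(n)$ and
$$|y|^2-\epsilon\,y^{\mathsf T}Ay\le s-\epsilon s(s-1)+O(\epsilon^2n^3). \tag{17}$$

Because $2/\alpha>2$, there is $c_\alpha>0$ such that
$$w^2-\min(w_+,1)^{2/\alpha}\ge c_\alpha\operatorname{dist}(w,\{0,1\})^2\qquad\text{for all real }w .$$
Let $\hat y$ be a 0–1 vector nearest to $y$. By (2), $X_i\le\min((y_i)_+,1)^{2/\alpha}+O(1/\lambda)$. Feasibility therefore gives
$$|y|^2\ge s+c_\alpha|y-\hat y|^2-O(\epsilon^2n). \tag{18}$$

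Since $|y^{\mathsf T}Ay|=O(n^2)$, (17) and (18) imply
$$|y-\hat y|=O(n^{-2}),\qquad|y|^2\le s+o(1),\qquad y^{\mathsf T}Ay\ge s(s-1)-o(1).$$
Replacing $y$ by $\hat y$ changes the last two quadratic forms by $o(1)$. For large $n$, then, $\hat y$ has at most $s$ ones and $\hat y^{\mathsf T}A\hat y\ge s(s-1)$. So $\hat y$ indicates an $s$-clique. It is read from the sample as $\hat y_i=1\{X_i>1/2\}$. ∎

## 8. Concluding Remarks

For nonnegative correlations, nonnegative constraint coefficients and strongly IFR marginals, both questions left by Ghosh and Pasupathy (2012) have positive answers. There is an exact rejection procedure in every dimension, and its acceptance probability is bounded below independently of the dimension and the rarity. Within this class, the worst-case cost is exponential only in the number of constraints, and under Gap-ETH this is unavoidable. For one constraint and nonnegative correlations, IFR is the exact threshold on the scale of Definition 1: order 1 is tractable and every smaller order is NP-hard.

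Two limitations point to further work.

(i) These are complexity results. The constant $K$ and the degree of the polynomial in Proposition 4 are large, and the cost of one proposal still grows with $\log(1/p)$. We make no claim about practical speed. Theorem 1 suggests that faster Markov chains could generate the proposals.

(ii) For marginals that are IFR but not strongly IFR, such as the exponential, we obtain polynomial cost only for $k=1$. We do not know whether it is attainable for every fixed $k\ge2$.
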